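\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tm}{\tau_{\max}}
\newcommand{\mm}{\mu_{\max}}

\title{A Short Regret Analysis of Discounted Thompson Sampling\\ for Non-Stationary Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discounted Thompson Sampling (DS-TS) follows a changing bandit environment by giving old rewards geometrically decreasing weights. Qi, Wang and Zhu (2023) gave a regret bound of order $\sqrt{TB_T}\log^2T$ for DS-TS with Gaussian priors, where $T$ is the horizon and $B_T$ counts the breakpoints. We give a short, self-contained proof of their theorem, over its whole parameter range and with smaller constants. The proof rests on one observation: discounting raises an exponential potential to the power $\gamma$, and this increases it by at most $1-\gamma$. The resulting telescoping sum replaces the bias lemma, the counting lemma, the self-normalized deviation inequality and the waiting-time estimates of the original analysis. It also removes a logarithm, giving order $\sqrt{TB_T}\log T$, and it extends to smoothly changing environments.
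\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, a learner repeatedly picks one of several arms and sees the reward of that arm alone. Its regret is the expected reward lost by not always picking a best arm. In applications such as recommendation and advertising, the best arm changes with time, so the learner must also forget old data.

Discounted Thompson Sampling (DS-TS) forgets by multiplying all past observations by a factor $\gamma<1$ in every round. \citet{qwz} studied its Gaussian version. Their main theorem bounds the expected number of suboptimal plays of each arm under abrupt changes, and a companion theorem treats smooth changes. The hard part is to control the inverse probability that the best arm produces a large sample. In the stationary analysis of \citet{ag}, this quantity is evaluated after a fixed number of independent rewards. Under discounting it also depends on when the arm was played, and those times depend on the rewards.

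In this paper, we avoid estimating that quantity in any single round. We bound a sum over the rounds in which the arm is played, and this sum telescopes (Lemma~\ref{potential}). The same lemma controls over-estimation of a bad arm, under-estimation of a good arm, plays with a small discounted count, and the effect of outdated rewards. Beyond it, we need only elementary Gaussian tail bounds and a short exchange argument.

We recover Theorem~1 of \citet{qwz} exactly as stated. Our bound is smaller by a logarithmic factor, which confirms their suggestion that this factor comes from the analysis. We also recover their Theorem~2 whenever $T(1-\gamma)\ge1$, and show that it cannot hold without some such condition.

\section{Related Work}

Discounted UCB is due to \citet{ks}. \citet{gm} proved a bound of order $\sqrt{TB_T}\log T$ for it. They discard a stretch of rounds after each breakpoint, count the plays with a small discounted count, and apply a self-normalized inequality proved by peeling. We borrow the first of these ideas. The smoothly changing model comes from \citet{cp} and \citet{trovo}.

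For Thompson Sampling, \citet{rk} proposed discounting with Beta priors, and \citet{trovo} proposed a sliding window. \citet{fiandri} corrected and extended the sliding-window analysis, obtaining bounds with a single logarithm. \citet{qgz} treat discounted and sliding-window algorithms with sub-Gaussian rewards.

The closest work is \citet{qwz}, which combines the tools of \citet{gm} with those of \citet{ag}. Its proof for abrupt changes uses the self-normalized inequality and five lemmas: a bias bound, a counting bound, a deviation bound, an exchange inequality, and a three-stage estimate of inverse probabilities through geometric waiting times. We keep only the exchange inequality, which is due to \citet{ag}, and we reprove it.

Our other ingredients also have classical sources. Without discounting, our potential is the usual exponential supermartingale built from the lemma of \citet{hoeffding}. Exponential drift inequalities and their summation are standard in the study of stability \citep{hajek,mt}. Summing over a geometric grid of exponents is a familiar device, related to peeling. What is new, to our knowledge, is the inequality of Lemma~\ref{potential} for discounted statistics and its use for the entire analysis.

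\section{Problem Formulation}

There are $K$ arms and $T$ rounds. In round $t$ the learner plays an arm $i_t$ and receives $X_t(i_t)$. Each reward $X_t(i)$ lies in $[0,1]$, has a deterministic mean $\mu_t(i)$, and is independent of everything that happens before it is revealed. Let $i_t^*$ be a best arm in round $t$, and put
\[
\Delta_t(i)=\mu_t(i_t^*)-\mu_t(i),\qquad \mm=\max_{t,i}\mu_t(i),\qquad
k_T(i)=\sum_{t=1}^T\one\{i_t=i,\ i\ne i_t^*\}.
\]
The regret $\E\sum_t\Delta_t(i_t)$ is at most $\sum_i\E[k_T(i)]$, so we study $\E[k_T(i)]$.

\medskip\noindent\textbf{Abruptly Changing.}
Breakpoints $1=b_1<\dots<b_{B_T}\le T$ cut the horizon into $B_T$ phases, and the means are constant on each phase. We write $\Delta_T=\min\{\Delta_t(i):t\le T,\ i\ne i_t^*\}$. We assume $\Delta_T>0$, since otherwise the bounds are vacuous.

\medskip\noindent\textbf{Smoothly Changing.}
Let $H(d,T)$ be the set of rounds $t\le T$ in which two distinct arms have means at distance less than $d$. This setting involves two assumptions.

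\begin{assumption}\label{lip}
For some $\sigma>0$, we have $|\mu_t(i)-\mu_s(i)|\le\sigma|t-s|$ for all $i,s,t$.
\end{assumption}

\begin{assumption}\label{close}
For some $\beta\in[0,1]$, $F_0>0$ and $\Delta_0\in(0,1)$, we have $|H(d,T)|\le F_0\,d\,T^\beta$ whenever $0<d<\Delta_0$.
\end{assumption}

\section{Discounted Thompson Sampling}

We recall the algorithm of \citet{qwz}, dropping $\gamma$ from the notation. Its parameters are $\gamma\in(1-1/e,1)$ and $\tm>0$. It starts from $N_1(i)=\tilde\mu_1(i)=0$, and round $t$ proceeds as follows.
\begin{enumerate}
\item For each arm, set $\hat\mu_t(i)=\tilde\mu_t(i)/N_t(i)$ and $\tau_t(i)=\min\{N_t(i)^{-1/2},\tm\}$. When $N_t(i)=0$, these are $0$ and $\tm$.
\item Draw fresh independent standard normal variables $Z_t(i)$, and play an arm $i_t$ that maximizes $\theta_t(i)=\hat\mu_t(i)+\tau_t(i)Z_t(i)$.
\item Update every arm by
\begin{equation}\label{update}
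N_{t+1}(i)=\gamma N_t(i)+\one\{i_t=i\},\qquad
\tilde\mu_{t+1}(i)=\gamma\tilde\mu_t(i)+\one\{i_t=i\}X_t(i).
\end{equation}
\end{enumerate}
Let $\mathcal F_t$ be generated by the arms played and the rewards seen up to round $t$. The quantities $N_t(i)\in[0,\frac1{1-\gamma}]$ and $\hat\mu_t(i)\in[0,1]$ are determined by $\mathcal F_{t-1}$.

\section{Our Results}

Each theorem below gives our bound first, and then the bound of \citet{qwz} as a consequence. Let $Q(z)$ be the probability that a standard normal variable exceeds $z$. Our bounds use
\[
\eps=1-\gamma,\qquad \ell=\log\frac1\eps>1,\qquad
W=\Big\lceil\frac{\ell}{\log(1/\gamma)}\Big\rceil,\qquad
G(d)=\frac{2880\,\ell}{d^2}+\frac{e\,(1+\tm^{-2})}{Q(\mm/\tm)}.
\]
The earlier bounds use
\[
D(\gamma)=\frac{\log(\eps^2\ell)}{\log\gamma},\qquad
F(z)=\frac1{\sqrt{2\pi}}\,\frac{z}{1+z^2}\,e^{-z^2/2},
\]
\[
C=e^{25}+12+\frac1{F(\mm/\tm)},\qquad
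L(\gamma,d)=\frac{144(1+\sqrt2)^2\log(1/\eps+e^{25})}{\gamma^{1/\eps}\,d^2}.
\]

\subsection{Abruptly Changing Settings}

\begin{theorem}\label{abrupt}
Let $\gamma\in(1-1/e,1)$ and $\tm>0$. Under abrupt changes, every arm $i$ satisfies
\begin{equation}\label{new1}
\E[k_T(i)]\le B_TW+2T\eps\,G(\Delta_T).
\end{equation}
In particular, if $\tm\ge\frac1{12\sqrt2}$, then
\begin{equation}\label{old1}
\E[k_T(i)]\le B_TD(\gamma)+(C+2)\,L(\gamma,\Delta_T)\,\gamma^{-1/(1-\gamma)}\,T(1-\gamma)\log\frac1{1-\gamma}.
\end{equation}
\end{theorem}

Inequality \eqref{old1} is Theorem~1 of \citet{qwz}. Since $W\le\ell/\eps+1$, substitution in \eqref{new1} gives the following rate.

\begin{corollary}
Let $B_T<T/e^2$ and $\gamma=1-\sqrt{B_T/T}$. For fixed $\Delta_T$ and $\tm$, we have $\E[k_T(i)]=O(\sqrt{TB_T}\log T)$.
\end{corollary}

\begin{remark}
This is the order that \citet{gm} obtained for Discounted UCB. With the same $\gamma$, the bound \eqref{old1} gives $O(\sqrt{TB_T}\log^2T)$.
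\end{remark}

\subsection{Smoothly Changing Settings}

\begin{theorem}\label{smooth}
Let $\gamma\in(1-1/e,1)$ and $\tm>0$. Under Assumption~\ref{lip}, for every arm $i$ and every $d>2\sigma W$,
\begin{equation}\label{new2}
\E[k_T(i)]\le|H(d,T)|+(1+3T\eps)\,G(d-2\sigma W).
\end{equation}
Suppose also that Assumption~\ref{close} holds, that $\tm\ge\frac1{12\sqrt2}$, and that $T\eps\ge1$. Then every $\Delta\in(0,1)$ with $2\sigma D(\gamma)<\Delta/3\le\Delta_0$ satisfies
\begin{equation}\label{old2}
\E[k_T(i)]\le F_0\Delta T^\beta+(C+1)\,L(\gamma,\Delta)\,T(1-\gamma)\log\frac1{1-\gamma}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor2}
Let $\gamma=1-T^{\beta-1}$, and suppose that the hypotheses of \eqref{old2} hold with fixed $\Delta$, $F_0$ and $\tm$. Then $\E[k_T(i)]=O(T^\beta\log T)$.
\end{corollary}

\begin{remark}
Theorem~2 of \citet{qwz} is \eqref{old2} with the further positive term $594\,\gamma^{-1/\eps}T\eps\ell/(\Delta/3-2\sigma D(\gamma))^2$ on the right, and without the condition $T\eps\ge1$. This condition is automatic for the tuning in Corollary~\ref{cor2}, and it cannot simply be dropped. Take two arms with constant means $3/4$ and $1/4$, and let $T=F_0=1$, $\Delta_0=1/2$, $\Delta=1/4$ and $\sigma=\Delta/(12D(\gamma))$. The worse arm is played with probability $1/2$, while the bound, including the further term, tends to $1/4$ as $\gamma\to1$. The bounds \eqref{new1}, \eqref{old1} and \eqref{new2} hold for every $T$.
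\end{remark}

\section{Proofs of Upper Bounds}

Both theorems follow from two lemmas about an interval of rounds. The lemmas are proved in Appendix~\ref{proofs}, from the elementary facts in Appendix~\ref{facts}.

\subsection{Proof of Theorem~\ref{abrupt}}

\textbf{Proof outline:}
We attach to an arm a positive potential whose logarithm is linear in $(N_t,\tilde\mu_t)$. Playing the arm removes a fixed fraction of the potential in expectation, and discounting adds at most $\eps$ per round. The expected total of the potential over the rounds in which the arm is played therefore grows at a rate of order $\eps$. We then charge the plays of a bad arm to such potentials.

\begin{definition}[\textbf{Extended Interval} $I^+$]
For a nonempty deterministic interval $I=\{r,\dots,r'\}\subseteq\{1,\dots,T\}$, let $I^+=\{\max(1,r-W),\dots,r'\}$.
\end{definition}

\begin{definition}[\textbf{Potential} $V_t$]
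The potential of arm $j$ with level $m\in[0,1]$ and parameters $\lambda\in\mathbb R$, $c>0$ is
\[
V_t=\exp\Big\{N_t(j)\Big[\lambda\big(\hat\mu_t(j)-m\big)-\frac{\lambda^2}8-c\Big]\Big\}.
\]
\end{definition}

The first lemma does not depend on how the arms are chosen.

\begin{lemma}\label{potential}
If $\lambda(\mu_t(j)-m)\le0$ for all $t\in I^+$, then
\[
\sum_{t\in I}\E\big[V_t\one\{i_t=j\}\big]\le e^{|\lambda|}\Big(1+\frac1c\Big)(1+\eps|I|).
\]
\end{lemma}

The second says that DS-TS rarely plays an arm that has been worse than another for $W$ rounds.

\begin{lemma}\label{interval}
If arms $i,j$ and numbers $a,b$ satisfy $\mu_t(i)\le b<a\le\mu_t(j)$ for all $t\in I^+$, then
\[
\sum_{t\in I}\PP(i_t=i)\le(1+\eps|I|)\,G(a-b).
\]
\end{lemma}

The theorem now takes two steps.

\medskip\noindent\textbf{Step 1}
Consider a phase of length $n$ in which $i$ is not the best arm. Its first $\min(n,W)$ rounds contribute at most $W$ to $k_T(i)$. If $n>W$, let $I$ consist of the remaining rounds, so that $I^+$ is the whole phase. Apply Lemma~\ref{interval} with $j$ the best arm and with $a,b$ the means of $j,i$. Since $1\le2\eps W$ by Fact~\ref{window}, the expected contribution of $I$ is at most
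\[
\big(1+\eps(n-W)\big)\,G(\Delta_T)\le2\eps n\,G(\Delta_T).
\]
Summing over the phases proves \eqref{new1}.

\medskip\noindent\textbf{Step 2}
It remains to compare constants. Let $\tm\ge\frac1{12\sqrt2}$. Using $Q\ge F$, $289e<786$ and $144(1+\sqrt2)^2\cdot25>20000$, we get
\begin{equation}\label{compare}
G(d)\le\frac{2880\,\ell}{d^2}+786\,C,\qquad L(\gamma,d)\ge\frac{20000}{d^2}.
\end{equation}
As $\Delta_T\le1<\ell$, it follows that $2G(\Delta_T)\le(5760+1572\,C)\,\ell/\Delta_T^2\le C\,L(\gamma,\Delta_T)\,\ell$. Also $W\le D(\gamma)$ by Fact~\ref{window}, and $\gamma^{-1/\eps}\ge1$. Hence \eqref{new1} implies \eqref{old1}. \qed

\subsection{Proof of Theorem~\ref{smooth}}

\textbf{Step 1}
Call a round $t$ \emph{separated} if $\Delta_t(i)\ge d$. Every round counted by $k_T(i)$ is separated or lies in $H(d,T)$. Cut the horizon into $\lceil T/W\rceil$ blocks of at most $W$ consecutive rounds. In each block that contains a separated round, let $r$ be the first such round, and let $I$ run from $r$ to the end of the block.

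All rounds of $I^+$ are within distance $W$ of $r$. By Assumption~\ref{lip}, Lemma~\ref{interval} applies with
\[
j=i_r^*,\qquad a=\mu_r(j)-\sigma W,\qquad b=\mu_r(i)+\sigma W,
\]
and $a-b\ge d-2\sigma W>0$. The factors $1+\eps|I|$ add up to at most $\lceil T/W\rceil+T\eps\le1+3T\eps$, by Fact~\ref{window}. This proves \eqref{new2}.

\medskip\noindent\textbf{Step 2}
Take $d=\Delta/3$. Fact~\ref{window} gives $d-2\sigma W\ge d-\frac{15}{16}\cdot2\sigma D(\gamma)>\Delta/48$. The inequality in Assumption~\ref{close} extends to $d=\Delta_0$, because $H(d',T)=H(\Delta_0,T)$ for all $d'$ just below $\Delta_0$. With $T\eps\ge1$, inequality \eqref{new2} therefore yields
\[
\E[k_T(i)]\le F_0\Delta T^\beta+4T\eps\,G(\Delta/48).
\]
This proves Corollary~\ref{cor2}. Finally, \eqref{compare} and $4\cdot2880\cdot48^2<e^{25}<C$ give
\[
4G(\Delta/48)\le3145\,C\,\ell/\Delta^2\le C\,L(\gamma,\Delta)\,\ell,
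\]
which proves \eqref{old2}. \qed

\section{Discussion}

We have derived the regret bounds of DS-TS in both settings from one telescoping inequality. The argument also takes care of a delicate point. The last step in the proof of Lemma~2 of \citet{qwz} multiplies a fixed-round bound on an expected inverse probability by the size of a random set of rounds. That set depends on the same rewards, so the multiplication needs further justification. Lemma~\ref{potential} keeps the potential and the indicator of play inside one expectation, and the question does not arise.

Some limitations remain. We have not optimized the constants, and $1/Q(\mm/\tm)$ is large when $\tm$ is small. As in the earlier work, the bounds depend on the gaps, and tuning $\gamma$ requires knowledge of $B_T$ or $\beta$. Lemma~\ref{potential} uses neither Gaussian samples nor integer counts, so it may also help with discounted Beta priors, which we have not treated.

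\appendix

\section{Facts}\label{facts}

\begin{fact}[\citealp{hoeffding}]\label{hoeff}
If $X$ takes values in $[0,1]$, then $\E e^{\lambda(X-\E X)}\le e^{\lambda^2/8}$ for all real $\lambda$.
\end{fact}

\begin{fact}\label{gauss}
For $z\ge0$, we have $\frac13e^{-z^2}\le Q(z)\le\frac12e^{-z^2/2}$ and $Q(z)\ge F(z)$.
\end{fact}

\begin{proof}
For the first two bounds, insert $z^2+s^2\le(z+s)^2\le2z^2+2s^2$ into $Q(z)=(2\pi)^{-1/2}\int_0^\infty e^{-(z+s)^2/2}\,ds$, and use $2\sqrt2<3$. The last bound is the Mills ratio inequality of \citet{gordon}, which we use only in \eqref{compare}.
\end{proof}

\begin{fact}\label{window}
For $\gamma\in(1-1/e,1)$, we have $\gamma^W\le\eps$, $\ 2\eps W\ge1$ and $W\le\frac{15}{16}D(\gamma)$.
\end{fact}

\begin{proof}
The first claim follows from the definition of $W$. Bernoulli's inequality then gives $\eps W\ge1-\gamma^W\ge\gamma>\frac12$. Since $\log\frac1\gamma<\frac12<\frac\ell2$ and $\log\ell\le\ell/e$, the last claim follows from
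\[
W\log\tfrac1\gamma\le\ell+\log\tfrac1\gamma\le\tfrac32\ell,\qquad
D(\gamma)\log\tfrac1\gamma=2\ell-\log\ell\ge\tfrac85\ell.\qedhere
\]
\end{proof}

\section{Proofs of Lemmas}\label{proofs}

\subsection{Proof of Lemma~\ref{potential}}

We have $\log V_t=\lambda\tilde\mu_t(j)-(\lambda m+\lambda^2/8+c)N_t(j)$, so \eqref{update} gives
\[
V_{t+1}=V_t^\gamma\exp\Big\{\one\{i_t=j\}\Big[\lambda\big(X_t(j)-m\big)-\frac{\lambda^2}8-c\Big]\Big\}.
\]
Put $\rho=1-e^{-c}$. For $t\in I^+$, Fact~\ref{hoeff} and the hypothesis imply
\begin{equation}\label{drift}
\E[V_{t+1}\mid\mathcal F_{t-1},i_t]\le V_t^\gamma\big(1-\rho\one\{i_t=j\}\big).
\end{equation}

We first bound $\E V_r$, where $r=\min I$. By \eqref{drift} and Jensen's inequality, $\E V_{t+1}\le(\E V_t)^\gamma$ on $I^+$. If $r\le W$, iterating from $V_1=1$ gives $\E V_r\le1$. Otherwise, iterating from the deterministic bound $V_{r-W}\le e^{|\lambda|/\eps}$ gives $\E V_r\le e^{|\lambda|\gamma^W/\eps}$. In both cases $\E V_r\le e^{|\lambda|}$, by Fact~\ref{window}.

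Next, concavity gives $v^\gamma\le\gamma v+\eps\le v+\eps$ for $v\ge0$. Inserting this in \eqref{drift} and taking expectations,
\[
\rho\,\E\big[V_t\one\{i_t=j\}\big]\le\E V_t-\E V_{t+1}+\eps.
\]
The sum of the right side over $I$ is at most $e^{|\lambda|}+\eps|I|$. The lemma follows because $1/\rho=1+1/(e^c-1)\le1+1/c$. \qed

\subsection{Proof of Lemma~\ref{interval}}

The hypothesis forces $0\le b<a\le\mm\le1$. Put
\[
\delta=\frac{a-b}4\le\frac14,\qquad y=b+2\delta=a-2\delta,\qquad S=1+\eps|I|.
\]
Step~1 counts the plays of $i$ with $\theta_t(i)>y$. Steps~2 and~3 count the others.

\medskip\noindent\textbf{Step 1}
By Fact~\ref{gauss}, $\PP(Z_t(i)>\sqrt{2\ell})\le\eps/2$. Suppose that $Z_t(i)\le\sqrt{2\ell}$ and $\theta_t(i)>y$, and write $N=N_t(i)$. Since $N\tau_t(i)\le\sqrt N$,
\[
N\big(y-\hat\mu_t(i)\big)\le\sqrt{2\ell N}\le\delta N+\frac{\ell}{2\delta},
\qquad\text{so}\qquad
N\big(\hat\mu_t(i)-b-\delta\big)\ge-\frac\ell{2\delta}.
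\]
Let $V_t$ be the potential of arm $i$ with $m=b$, $\lambda=2\delta/\ell\le\frac12$ and $c=\delta^2/\ell$. As $\lambda^2/8+c\le\lambda\delta$, the last inequality gives $eV_t\ge1$. Lemma~\ref{potential} and $\ell/\delta^2\ge16$ now yield
\begin{equation}\label{high}
\sum_{t\in I}\PP\big(i_t=i,\ \theta_t(i)>y\big)
\le\frac{\eps|I|}2+e^{3/2}\Big(1+\frac\ell{\delta^2}\Big)S
\le\frac{5\ell}{\delta^2}\,S.
\end{equation}

\medskip\noindent\textbf{Step 2}
This step is the exchange argument of \citet{ag}. Let
\[
p_t=\PP(\theta_t(j)>y\mid\mathcal F_{t-1})>0,\qquad
q_t=\PP(\theta_t(k)\le y\text{ for all }k\ne j\mid\mathcal F_{t-1}).
\]
If $i_t=i$ and $\theta_t(i)\le y$, then no sample exceeds $y$, an event of conditional probability $(1-p_t)q_t$. Arm $j$ is played whenever its sample alone exceeds $y$, so $\PP(i_t=j\mid\mathcal F_{t-1})\ge p_tq_t$. Hence
\begin{equation}\label{exchange}
\PP\big(i_t=i,\ \theta_t(i)\le y\big)\le\E\Big[\frac{1-p_t}{p_t}\one\{i_t=j\}\Big].
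\end{equation}

\medskip\noindent\textbf{Step 3}
We bound $(1-p_t)/p_t$ pointwise by potentials of arm $j$ with level $m=a$. Now write $N=N_t(j)$ and $x=a-\hat\mu_t(j)\le1$. These potentials are
\[
V_t(\lambda,c)=\exp\{N(-\lambda x-\lambda^2/8-c)\},
\]
and Lemma~\ref{potential} applies to them whenever $\lambda\le0$. Let $p_0=Q(\mm/\tm)$ and $U=\{\delta,2\delta,4\delta,\dots\}\cap(0,1]$. There are three cases.
\begin{itemize}
\item If $N\tm^2\le1$, then $\tau_t(j)=\tm$. Also $y-\hat\mu_t(j)\le\mm$, so $p_t\ge p_0$. Thus $1/p_t\le(e/p_0)\,V_t(0,\tm^2)$.

\item If $N\tm^2>1$ and $x<\delta$, then $1-p_t=Q((2\delta-x)\sqrt N)\le\frac12e^{-N\delta^2/2}$ by Fact~\ref{gauss}. Thus $p_t\ge\frac12$ and $(1-p_t)/p_t\le V_t(0,\delta^2/2)$.

\item If $N\tm^2>1$ and $x\ge\delta$, pick $u\in U$ with $u\le x\le2u$. Then $(x-u)(x-2u)\le0$, that is, $x^2\le3ux-2u^2$. Since $p_t=Q((x-2\delta)\sqrt N)\ge Q(x\sqrt N)$, Fact~\ref{gauss} gives $1/p_t\le3e^{Nx^2}\le3V_t(-3u,7u^2/8)$.
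\end{itemize}
In every case,
\[
\frac{1-p_t}{p_t}\le\frac e{p_0}V_t(0,\tm^2)+V_t\Big(0,\frac{\delta^2}2\Big)+3\sum_{u\in U}V_t\Big(-3u,\frac{7u^2}8\Big).
\]
All parameters on the right are deterministic. Insert this bound in \eqref{exchange}, sum over $I$, and apply Lemma~\ref{potential} to each term:
\begin{equation}\label{low}
\begin{aligned}
\sum_{t\in I}\PP\big(i_t=i,\ \theta_t(i)\le y\big)
&\le\Big[\frac{e(1+\tm^{-2})}{p_0}+1+\frac2{\delta^2}+3e^3\sum_{u\in U}\Big(1+\frac8{7u^2}\Big)\Big]S\\
&\le\Big[\frac{e(1+\tm^{-2})}{p_0}+\frac{175}{\delta^2}\Big]S.
\end{aligned}
\end{equation}
The last line uses $1+\frac8{7u^2}\le\frac{15}{7u^2}$, $\ \sum_{u\in U}u^{-2}\le\frac4{3\delta^2}$ and $\frac1{16}+2+\frac{60}7e^3<175$.

Adding \eqref{high} and \eqref{low} proves the lemma, since $(5\ell+175)/\delta^2\le180\,\ell/\delta^2=2880\,\ell/(a-b)^2$. \qed

\end{document}
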